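# Distributed Reconstruction from 1-Bit Measurements: A Quaternionic Relaxation without Spurious Minima on Any Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with a squared cosine penalty lets 1-bit sensors share information although their signals, gains and polarities differ. The objective is nonconvex and has spurious local minima even when all signals coincide. We show that it is enough to let the unknown vectors have quaternion entries, which multiplies the message length by four. Suppose that a local average of the squared sines between the nodes' own estimates is below a constant. Then the relaxed objective has exactly one second-order critical point, and this point is real and solves the original problem. The constant depends only on the conditioning of the local designs. It does not depend on the network, the number of nodes, the dimension or the penalty strength. Under arbitrary heterogeneity, every second-order critical point still satisfies the oracle inequality of linear Laplacian smoothing. Complex entries do not suffice: they solve pure consensus on every connected graph, but arbitrarily small heterogeneity creates spurious minima. The uniqueness result also holds for subspaces.

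## 1 Introduction

A 1-bit sensor with unknown noise level and sign-flip probability identifies neither the length nor the sign of its signal. It identifies only a line, which least squares (LS) can estimate (Huang et al., 2018). Li, Qin, Sun and Zhu (2025) proposed to combine many such sensors by adding a squared cosine similarity penalty to their LS losses. They sought a relaxation that keeps the global solution, removes the other local minima, and uses messages of length $O(p)$ for signals in $\mathbb R^p$. They also named general networks as a direction for further work.

The existence of such a relaxation is not settled by their construction. Its feasible set is an affine copy of the original parameter space, on which the two objectives agree, so the local minima are the same. Spurious minima do occur, already for two nodes with the same local estimate. On networks with long cycles there is also a topological obstruction, since real projective space is not simply connected (Markdahl, 2021). This article shows that the relaxation exists. It is obtained by keeping the objective and replacing the real scalars by quaternions.

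The closest results concern penalties that are linear in the cosine. Consensus on spheres of dimension at least two has no spurious minima on any connected graph (Markdahl et al., 2018). McRae and Boumal (2024) proved the same for all simply connected real Stiefel manifolds. With noisy edge data, their guarantee requires a perturbation of order $\lambda_2/\sqrt m$, where $\lambda_2$ is the algebraic connectivity and $m$ the number of nodes. Later criteria involve the condition number of a Laplacian (McRae, 2025). Penalties on lines and subspaces were studied by Sarlette and Sepulchre (2009). Convex relaxations for smoothing circle- and sphere-valued data were proposed by Condat (2022) and Beinert et al. (2023). I know of no earlier landscape theorem for lines or subspaces in general dimension on arbitrary graphs, nor of one for this family of problems whose tolerance to heterogeneous data is independent of the graph.

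Several ideas in the proofs are borrowed. Averaging second variations goes back to Lawson and Simons (1973), and its randomized form is central to McRae and Boumal (2024). Ohnita (1986) used such averaging to exclude nonconstant stable harmonic maps from closed manifolds into quaternionic projective spaces. Our heterogeneity measure imitates the small mean oscillation conditions of Brezis and Nirenberg (1995). Deriving uniqueness from a Hardy inequality is familiar from Colding and Minicozzi (2008). Our complex counterexample is modelled on the large harmonic maps of Brezis and Coron (1983).

The contributions are the following.

1. **An exact relaxation on every network.** Below a constant level of local heterogeneity, the quaternionic problem has a single second-order critical point, which is the real global minimizer (Theorem 3.1). Anisotropic designs, outlying nodes and slowly drifting signals are allowed.
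2. **A guarantee under arbitrary heterogeneity.** All second-order critical points satisfy an oracle inequality, with no condition on the signals or the graph (Theorem 3.2).
3. **The need for quaternions.** The real and complex problems can have spurious minima at arbitrarily small heterogeneity (Theorem 3.3). Pure consensus has none over either the complex numbers or the quaternions (Proposition 3.1).

Section 2 develops the method, Section 3 states the guarantees, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology development

### 2.1 Problem setup

Node $j\in\{1,\dots,m\}$ observes vectors $\phi_{ij}\in\mathbb R^p$ and bits
$$
y_{ij}=\xi_{ij}\operatorname{sign}(\phi_{ij}^{T}\beta_j^\circ+\varepsilon_{ij}),\qquad i=1,\dots,n_j, \tag{2.1}
$$
where $\varepsilon_{ij}$ is noise and $\xi_{ij}\in\{\pm1\}$ is a sign flip. Put
$$
S_j=\frac1{n_j}\sum_i\phi_{ij}\phi_{ij}^T,\qquad b_j=\frac1{n_j}\sum_i y_{ij}\phi_{ij},\qquad h_j=b_j^TS_j^{-1}b_j .
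$$
We assume $S_j\succ0$ and $b_j\ne0$, so that $0<h_j\le1$. Let $P_j$ be the orthogonal projector onto the local LS estimate $S_j^{-1}b_j$, and $X_j^\circ$ the projector onto $\beta_j^\circ$.

The network is given by arbitrary symmetric weights $w_{jk}\ge0$. Its Laplacian is $(Lf)_j=\sum_kw_{jk}(f_j-f_k)$. It acts in the same way when the $f_j$ are matrices.

### 2.2 Nonconvex aggregation

The penalized criterion is
$$
\sum_j\frac1{n_j}\sum_i|y_{ij}-\phi_{ij}^T\beta_j|^2+\sum_{j<k}w_{jk}\Big(1-\frac{|\beta_j^*\beta_k|^2}{|\beta_j|^2|\beta_k|^2}\Big), \tag{2.2}
$$
where $*$ is the conjugate transpose. For real $\beta_j$ and $w_{jk}=\lambda/m$, this is the criterion of Li et al. (2025) up to an additive constant.

Write $\beta_j=u_jt_j$ with $|u_j|=1$. The penalty does not involve the scalars $t_j$, so we minimize over them explicitly. With $U_j=u_ju_j^*$, what remains is a constant plus
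$$
F(U)=\sum_jh_j\,\ell_j(U_j)+\sum_{j<k}w_{jk}\,d(U_j,U_k)^2,\qquad
\ell_j(uu^*)=1-\frac{|b_j^Tu|^2}{h_j\,u^*S_ju}. \tag{2.3}
$$
Here $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, $\|A\|^2=\langle A,A\rangle$, and $d(U,U')=\|U-U'\|/\sqrt2$. For two lines, $d$ is the sine of their angle. The loss $\ell_j$ takes values in $[0,1]$ and vanishes only at $P_j$.

### 2.3 A quaternionic relaxation

For $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, let $\mathcal M_{\mathbb F}$ be the manifold of rank-one orthogonal projectors on $\mathbb F^p$, with the metric induced by $\langle\cdot,\cdot\rangle$. Scalars multiply vectors on the right. Formulas (2.2) and (2.3) make sense over each $\mathbb F$, with the same real data. The original problem minimizes $F$ on $\mathcal M_{\mathbb R}^m$. The relaxation is
$$
\min\{F(U):U\in\mathcal M_{\mathbb H}^m\}. \tag{2.4}
$$

A nonconstant function on a compact manifold cannot be invex, because its maximum is a stationary point. We use the following notion instead.

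**Definition 2.1.** A point $U$ is *second-order critical* if $\operatorname{grad}F(U)=0$ and $\operatorname{Hess}F(U)\succeq0$.

Every local minimum is second-order critical.

We also treat a *subspace variant*. There $\mathcal M_{\mathbb F}$ consists of the projectors of rank $r$, the $P_j\in\mathcal M_{\mathbb R}$ and $h_j>0$ are arbitrary, and $\ell_j(U)=d(U,P_j)^2$. Outside this variant, $r=1$.

### 2.4 Distributed algorithm and implementation

The gradient flow of (2.4) is
$$
\dot u_j=(I-u_ju_j^*)\sum_kw_{jk}\,u_k(u_k^*u_j)-h_j\frac{\{B_j-\ell_j(U_j)S_j\}u_j}{u_j^*S_ju_j},
\qquad B_j=S_j-\frac{b_jb_j^T}{h_j}. \tag{2.5}
$$
For one gradient evaluation, each node sends $u_j$, which is $4p$ real numbers, to its neighbours. If there is a server, it can instead return the sum in (2.5) to node $j$, again as $4p$ numbers.

At the end, node $j$ reports the real line nearest to $U_j$. This line is spanned by a leading eigenvector of the real part of $U_j$. The rounding at most doubles the distance to any real line.

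## 3 Theoretical guarantees

Let $H=\operatorname{diag}(h_j)$, $M=H+L$ and $K=M^{-1}H$. The matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $M^{-1}$ has nonnegative entries, and the rows of $K$ are probability vectors. Row $j$ lists the weights that linear smoothing would use at node $j$. Define the *local heterogeneity* $\vartheta$ by
$$
\vartheta^2=\max_j\sum_{k,l}K_{jk}K_{jl}\,d(P_k,P_l)^2 . \tag{3.1}
$$
It can be computed from the data. Our first result is deterministic and uses one regularity condition.

**(C1)** Each $S_j$ has condition number at most $\kappa$.

**Theorem 3.1 (Uniqueness and exactness).** *Under (C1), there are constants $\vartheta_0,c>0$, depending only on $\kappa$, such that the following hold whenever $\vartheta\le\vartheta_0$.*

*(i) Problem (2.4) has exactly one second-order critical point $\hat X$. It is real, and it is the unique global minimizer of $F$ on both $\mathcal M_{\mathbb R}^m$ and $\mathcal M_{\mathbb H}^m$.*

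*(ii) Let $h_{\min}=\min_jh_j$. At every $U\in\mathcal M_{\mathbb H}^m$,*
$$
\lambda_{\min}\{\operatorname{Hess}F(U)\}\le-c\,h_{\min}\qquad\text{or}\qquad\|\operatorname{grad}F(U)\|\ge c\,h_{\min}\|U-\hat X\|.
$$

*If all $S_j=I$, one may take $\vartheta_0=1/8$. Both conclusions also hold for the subspace variant, with constants depending only on $r$.*

Three examples show the range of the hypothesis.

- If the local estimates have pairwise angles at most $\theta$, then $\vartheta\le\sin\theta$ for every graph and all weights.
- If $w_{jk}=\lambda/m$ and $h_j=h$, then $\vartheta^2\le m^{-2}\sum_{k,l}d(P_k,P_l)^2+2h/(h+\lambda)$. For large $\lambda/h$, a small constant fraction of the nodes may therefore hold arbitrary lines.
- On a cycle with edge weights $\lambda$ and $h_j=h$, we have $\vartheta^2\le4(\lambda/h)\max_jd(P_j,P_{j+1})^2$. The lines may drift arbitrarily far and wind around projective space.

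Some restriction is needed for uniqueness. Take $p=2$ and two nodes with $S_j=I$, $h_j=w_{12}=1$ and orthogonal estimates. Reflection in either estimate preserves $F$. Configurations fixed by it have $F\ge1$, whereas $\min F<1$, so the minimizer is not unique.

### 3.1 Nonasymptotic error bound for all second-order critical points

The statistical guarantee needs no restriction on heterogeneity. We assume the following about model (2.1).

**(C2)** The nodes are independent. At node $j$, the $\phi_{ij}$ are i.i.d. $\mathcal N(0,\Sigma_j)$, and $\Sigma_j$ has condition number at most $\kappa_0$. The pairs $(\xi_{ij},\varepsilon_{ij})$ are i.i.d. and independent of the design. We normalize $\beta_j^{\circ T}\Sigma_j\beta_j^\circ=1$.

**(C3)** The gains $a_j=\mathbb E(y_{ij}\phi_{ij}^T\beta_j^\circ)$ satisfy $|a_j|\ge a_0>0$.

The gains are unknown and may have either sign.

**Theorem 3.2 (Oracle inequality).** *Under (C2) and (C3), there is a constant $C$, depending only on $\kappa_0$ and $a_0$, such that the following holds if all $n_j\ge C(p+\log m)$. For all signals and all weights,*
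$$
\mathbb E\sup_U\sum_jd(U_j,X_j^\circ)^2\le C\sum_j\frac p{n_j}\big[(I+L)^{-1}\big]_{jj}
+C\min_{X\in\mathcal M_{\mathbb R}^m}\Big\{\sum_jd(X_j,X_j^\circ)^2+\sum_{j<k}w_{jk}d(X_j,X_k)^2\Big\},
$$
*where the supremum is over all second-order critical points of (2.4).*

*Moreover, if the true lines have pairwise angles at most $1/C$, then the conclusions of Theorem 3.1 hold for all weights simultaneously, with probability at least $1-C\sum_je^{-n_j/C}$.*

Suppose $n_j=n$ and $N=mn$. On the complete graph with $w_{jk}=\lambda/m$, let $\bar\theta^2=\min_{X\in\mathcal M_{\mathbb R}}m^{-1}\sum_jd(X,X_j^\circ)^2$. Comparing with a constant configuration and with the truth bounds the average squared error by a multiple of
$$
\frac pN+\frac p{n(1+\lambda)}+\min(1,\lambda)\,\bar\theta^2 .
$$
The choice $\lambda=p/(n\bar\theta^2)$ gives $p/N+\min(\bar\theta^2,p/n)$. This has the form of the minimax rate for Euclidean multi-task estimation (Duan and Wang, 2023).

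On a cycle with edge weights $\lambda$ and $d(X_j^\circ,X_{j+1}^\circ)\le\Lambda/m$, the bound is a multiple of
$$
\frac pN+\frac p{n\sqrt\lambda}+\frac{\lambda\Lambda^2}{m^2}.
$$
The best $\lambda$ gives $p/N+(\Lambda p/N)^{2/3}$, the usual rate for Lipschitz regression. In both examples the bound applies to the worst local minimum.

### 3.2 Why quaternions are needed

**Theorem 3.3 (Failure over $\mathbb R$ and $\mathbb C$).**

*(a) There are data with $m=p=2$ and $P_1=P_2$ for which $F$ has a non-global local minimum on $\mathcal M_{\mathbb R}^2$ for all large $w_{12}$.*

*(b) Let $p\ge2$, let $m$ be large, and take the cycle with edge weights $m^2$. For any data, $F$ has a local minimum $X$ on $\mathcal M_{\mathbb R}^m$ such that $m^{-1}\sum_jd(X_j,X_0)^2\ge c$ for every real line $X_0$. Here $c>0$ is universal.*

*(c) Let $p=2$ and $S_j=I$. For every $\theta>0$, there is an instance on a square torus grid whose real lines $P_j$ have pairwise angles at most $\theta$, and for which $F$ has a non-global local minimum on $\mathcal M_{\mathbb C}^m$.*

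Consider (b) with identical signals. A real local minimum then has error of constant order, however many measurements are taken. By Theorem 3.2, the worst quaternionic local minimum has mean squared error $O(p/N)$.

The failure in (c) is caused by the data terms, as the next result shows.

**Proposition 3.1 (Consensus of subspaces).** *Let $\mathbb F\in\{\mathbb C,\mathbb H\}$ and $1\le r<p$. On any connected weighted graph, every second-order critical point of $\sum_{j<k}w_{jk}d(U_j,U_k)^2$ on $\mathcal M_{\mathbb F}^m$ has $U_1=\dots=U_m$.*

### 3.3 Convergence of the algorithm

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the flow (2.5) converges to $\hat X$ from almost every initial point in $\mathcal M_{\mathbb H}^m$.*

The nodes can therefore start from independent random vectors. Theorem 3.1(ii) also covers inexact computation. A point with gradient norm at most $\epsilon$ and all Hessian eigenvalues above $-ch_{\min}$ lies within $\epsilon/(ch_{\min})$ of $\hat X$. Perturbed gradient methods are designed to return such points (Criscitiello and Boumal, 2019).

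## 4 Conclusions

Passing to quaternions makes squared cosine aggregation globally solvable by local search, on any network, when the local heterogeneity is below a constant. Under larger heterogeneity, every local minimum still satisfies an oracle inequality. We have not determined the best value of $\vartheta_0$. The analysis also requires invertible local designs, so it does not cover sparse signals with $n_j<p$.

## Appendix A. Technical lemmas

Throughout, $c$ and $C$ denote positive constants that may change between lines. They depend only on $\kappa$, or only on $r$ in the subspace variant. The real trace is cyclic also for quaternionic matrices. For quaternions we write $a\cdot b=\operatorname{Re}(\bar ab)$.

The tangent projection at $U\in\mathcal M_{\mathbb F}$ is $\Pi_UA=(I-U)AU+UA(I-U)$. For $d=d(U,U')$ we have $d^2=r-\langle U,U'\rangle$ and
$$
(U-U')^2=U(I-U')U+(I-U)U'(I-U).
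$$
The two blocks on the right are positive semidefinite, and each has trace $d^2$. Their difference is the normal component of $U-U'$. Therefore
$$
\|U-U'\|_{\rm op}\le d,\qquad\|(U-U')-\Pi_U(U-U')\|\le\sqrt2\,d^2. \tag{A.1}
$$

### A.1 A test operator

Let $\mathbb F\in\{\mathbb C,\mathbb H\}$. Fix $U\in\mathcal M_{\mathbb F}^m$ and a real comparison point $X\in\mathcal M_{\mathbb R}^m$. Put
$$
Z_j=(I-U_j)X_j,\qquad\rho_j=\|Z_j\|=d(U_j,X_j).
$$
Note that $U_jZ_j=0$ and $Z_jX_j=Z_j$.

For a $p\times p$ matrix $G$, common to all nodes, let $Y_j=Z_jGU_j$. Consider the geodesic
$$
U_j(t)=e^{t(Y_j-Y_j^*)}U_je^{-t(Y_j-Y_j^*)}=U_j+t(Y_j+Y_j^*)+t^2(Y_jY_j^*-Y_j^*Y_j)+O(t^3). \tag{A.2}
$$
For a smooth function $f$, define two numbers.

- $\mathcal Df$ is the coefficient of $t$ in $f(U(t))$ when $G=I$.
- $\mathcal Qf$ is the expected coefficient of $t^2$ when $G$ has independent isotropic centred Gaussian entries in $\mathbb F$, with $\mathbb E|G_{ab}|^2=1$.

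For a parameter $\tau$, set
$$
\omega=r+\tau,\qquad\mathcal Tf=-\mathcal Qf-\tfrac\omega2\mathcal Df .
$$
The operator $\mathcal T$ is linear. **If $U$ is second-order critical for $f$, then $\mathcal Tf\le0$.** Over $\mathbb H$ we take $\tau=1/(2\kappa)$, or $\tau=1/2$ in the subspace variant.

Summing over $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ gives $\sum_eeq\bar e=4\operatorname{Re}q$ and $\sum_eeqe=-2\bar q$. Hence, over $\mathbb H$,
$$
\mathbb E\,GAG^*=\mathbb E\,G^*AG=(\operatorname{Re}\operatorname{tr}A)I,\qquad\mathbb E\,GAG=-\gamma A^*, \tag{A.3}
$$
with $\gamma=1/2$. Over $\mathbb C$ the same formulas hold with $\gamma=0$ and with $\operatorname{tr}A$ in place of its real part.

### A.2 One edge

Consider two nodes, with quantities $U,X,Z,\rho$ and $U',X',Z',\rho'$. Let $f(U,U')=d(U,U')^2$, $\Delta=Z'-Z$ and $R=I-U-U'$.

**Lemma A.1.** *Over $\mathbb C$ or $\mathbb H$,*
$$
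\mathcal Tf=\big\langle\Delta,\{d(U,U')^2I+\gamma R^2+(\tau-\gamma)R\}\Delta\big\rangle-\omega\langle R(X'-X),\Delta\rangle. \tag{A.4}
$$
*Over $\mathbb H$, for $0<\tau\le1/2$, this implies*
$$
\mathcal Tf\ge\tau\|\Delta\|^2-\sqrt2\,\omega\,d(X,X')\|\Delta\| \tag{A.5}
$$
*and*
$$
\mathcal Tf\ge\tau\|\Delta\|^2-\omega\langle\operatorname{grad}f(X,X'),(Z,Z')\rangle-\sqrt2\,\omega(\rho+\rho')\,d(X,X')\|\Delta\|. \tag{A.6}
$$

*Proof.* Let $\chi=\langle U,U'\rangle$, so that $f=r-\chi$. By (A.3),
$$
\mathbb EYY^*=rZZ^*,\quad\mathbb EY^*Y=\|Z\|^2U,\quad\mathbb E\langle Y,Y'\rangle=\chi\langle Z,Z'\rangle,\quad\mathbb E\langle Y^*,Y'\rangle=-\gamma\langle UZ',U'Z\rangle .
$$
Insert these in (A.2), and use $UZ'=U\Delta$ and $U'Z=-U'\Delta$. This gives
$$
-\mathcal Qf=r\|U\Delta\|^2+r\|U'\Delta\|^2-\chi\|\Delta\|^2+2\gamma\langle U\Delta,U'\Delta\rangle .
$$
Next, $\Delta-(X'-X)=UX-U'X'$ and $R(UX-U'X')=-U'UX+UU'X'$. Therefore
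$$
\langle R\{\Delta-(X'-X)\},\Delta\rangle=\langle UX,U'Z\rangle+\langle U'X',UZ'\rangle=\langle ZU,U'\rangle+\langle Z'U',U\rangle=-\tfrac12\mathcal Df .
$$
Since $U+U'=I-R$ and $UU'+U'U=R^2-R$, the last two displays give (A.4).

We have $R^2=I-(U-U')^2$. Thus $\|R\|_{\rm op}\le1$, and (A.1) gives $R^2\succeq\{1-d(U,U')^2\}I$. For $\gamma=1/2$, the matrix in braces in (A.4) is therefore at least $\frac12I-(\frac12-\tau)I=\tau I$. This proves (A.5).

For (A.6), let $R_0=I-X-X'$. By (A.1), $\|R-R_0\|_{\rm op}\le\rho+\rho'$. Also $R_0(X'-X)=X'X-XX'$. Using $Z=ZX$ and $Z'=Z'X'$, we obtain
$$
\langle R_0(X'-X),\Delta\rangle=-\langle(I-X)X'X,Z\rangle-\langle(I-X')XX',Z'\rangle=-\langle\Pi_XX',Z\rangle-\langle\Pi_{X'}X,Z'\rangle .
$$
Finally, $\operatorname{grad}f(X,X')=(-\Pi_XX',-\Pi_{X'}X)$. ∎

### A.3 One node

From now on $\mathbb F=\mathbb H$ unless stated otherwise. In this subsection we omit the node index.

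**Lemma A.2.** *On $\mathcal M_{\mathbb R}$, the map $\operatorname{grad}\ell$ is real, is $C$-Lipschitz, and vanishes at $P$. With $\epsilon=d(X,P)$,*
$$
\langle\operatorname{grad}\ell(X),X-P\rangle\ge c\epsilon^2-C\epsilon^3, \tag{A.7}
$$
$$
\mathcal T\ell\ge c\rho^2-\omega\langle\operatorname{grad}\ell(X),Z\rangle-C\epsilon^2\rho^2 . \tag{A.8}
$$

*Proof.* In the subspace variant, $\operatorname{grad}\ell(X)=\Pi_X(X-P)$. The first assertions are then immediate, and (A.7) follows from (A.1). Inequality (A.8) follows from (A.6) with $U'=X'=P$ and Young's inequality.

Now consider the LS loss. It is unchanged when $S$ is rescaled and $P$ is kept fixed, so assume $I\preceq S\preceq\kappa I$. Write $P=zz^T$, $X=xx^T$ and $U=uu^*$ with unit vectors. Then $\ell(U)=u^*Bu/u^*Su$, where $B=S-Szz^TS/(z^TSz)$. Since $v^*Bv=\min_t(v-zt)^*S(v-zt)$, we have
$$
I-P\preceq B\preceq\kappa(I-P),\qquad\epsilon^2/\kappa\le\ell(X)\le\kappa\epsilon^2 .
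$$

Let $A=B-\ell(X)S$ and $s_x=x^TSx$. Then $x^TAx=0$, $|Ax|\le C\epsilon$, and
$$
\operatorname{grad}\ell(X)=(Axx^T+xx^TA)/s_x .
$$
This formula gives the first assertions. Since $Bz=0$, it also gives
$$
\langle\operatorname{grad}\ell(X),X-P\rangle=2\ell(X)\,(x^TSz)(x^Tz)/s_x=2\ell(X)\{1+O(\epsilon)\},
$$
which proves (A.7).

For (A.8), put $\alpha=x^Tu$, so that $Z=(x-u\bar\alpha)x^T$. For small $q\in\mathbb H\cong\mathbb R^4$, let $\psi(q)$ be the loss of the line through $u+xq$.

To second order, the curve (A.2) is the line through $u+t(x-u\bar\alpha)\zeta$, where $\zeta=x^TGu$. This line corresponds to
$$
q=t\zeta(1-t\bar\alpha\zeta)^{-1}=t\zeta+t^2\zeta\bar\alpha\zeta+O(t^3).
$$
For $G=I$ we have $\zeta=\alpha$. For Gaussian $G$ we have $\zeta\sim\mathcal N(0,I_4/4)$ and $\mathbb E\zeta\bar\alpha\zeta=-\alpha/2$. Since $\omega=1+\tau$,
$$
\mathcal T\ell=-\tfrac18\operatorname{tr}\nabla^2\psi(0)-\tfrac\tau2\nabla\psi(0)\cdot\alpha .
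$$

Put $s_u=u^*Su$, $s=x^TSu$ and $g=x^TAu$. Then
$$
\psi(q)-\ell(X)=\frac{u^*Au+2g\cdot q}{s_u+2s\cdot q+s_x|q|^2}.
$$
Differentiating in the four real coordinates of $q$ yields
$$
\mathcal T\ell=\frac{\Theta\,u^*Au}{s_u^2}+\frac{g\cdot s}{s_u^2}-\tau\frac{g\cdot\alpha}{s_u},\qquad
\Theta=s_x-\frac{|s|^2}{s_u}+\tau\,s\cdot\alpha . \tag{A.9}
$$

We claim that $\Theta$ is bounded below for every $u$. Let $y=x-u\bar s/s_u$ and $t=(s\cdot\alpha)/s_u$. Then
$$
s_x-|s|^2/s_u=y^*Sy\ge(\operatorname{Re}x^Ty)^2=(1-t)^2 .
$$
Because $\tau\le\tau s_u\le1/2$,
$$
\Theta\ge(1-t)^2+\tau s_ut\ge\tau s_u-(\tau s_u)^2/4\ge7\tau/8 .
$$
Thus $c\le\Theta/s_u^2\le C$.

Finally write $u=x\alpha+v$, with $x^Tv=0$ and $|v|=\rho$. Then $|g|\le C\epsilon\rho$ and $|z^Tv|\le\epsilon\rho$. Hence
$$
u^*Au=2g\cdot\alpha+v^*Av,\qquad v^*Av\ge\rho^2-C\epsilon^2\rho^2 .
$$
Uniformly in $u$, we have $s_u=s_x+O(\rho)$, $s=s_x\alpha+O(\rho)$ and $\Theta=\tau s_x+O(\rho)$. The terms of (A.9) that contain $g$ therefore sum to
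$$
(2\tau+1-\tau)\,\frac{g\cdot\alpha}{s_x}+O(\epsilon\rho^2)=-\omega\langle\operatorname{grad}\ell(X),Z\rangle+O(\epsilon\rho^2).
$$
The remaining term is at least $c\rho^2-C\epsilon^2\rho^2$. Young's inequality gives (A.8). ∎

### A.4 A real critical point with small local energy

For $X\in\mathcal M_{\mathbb R}^m$, let $\epsilon_j=d(X_j,P_j)$ and define the vector $V$ by
$$
V_j=h_j\epsilon_j^2+\sum_kw_{jk}d(X_j,X_k)^2 .
$$

**Lemma A.3.** *If $\vartheta\le c$, there is $X\in\mathcal M_{\mathbb R}^m$ with $\operatorname{grad}F(X)=0$ and $\operatorname{diag}(V)\preceq C\vartheta^2M$.*

*Proof.* Inequalities between vectors are entrywise. For any matrices $A_1,\dots,A_m$,
$$
(L\|A\|^2)_j=2\langle A_j,(LA)_j\rangle-\sum_kw_{jk}\|A_k-A_j\|^2, \tag{A.10}
$$
where $\|A\|^2$ on the left denotes the vector with entries $\|A_j\|^2$.

*Step 1: the linear smoother.* Let $\bar P_j=\sum_kK_{jk}P_k$, so that $L\bar P=H(P-\bar P)$. Put
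$$
\delta_j=\|P_j-\bar P_j\|,\qquad\Gamma_j=h_j\delta_j^2+\sum_kw_{jk}\|\bar P_k-\bar P_j\|^2 .
$$
By (A.10), $(M\|\bar P\|^2)_j=rh_j-\Gamma_j$. Hence
$$
(M^{-1}\Gamma)_j=r-\|\bar P_j\|^2=\sum_{k,l}K_{jk}K_{jl}d(P_k,P_l)^2\le\vartheta^2 . \tag{A.11}
$$
Also $r-\|\bar P_j\|^2=\sum_kK_{jk}\|P_k-\bar P_j\|^2$. So for each $j$, some $P_k$ lies within $\vartheta$ of $\bar P_j$.

*Step 2: a constrained minimizer.* Let $\eta$ be a small constant, chosen below, and assume $\vartheta\le\eta$. Let $X$ minimize $F$ over the nonempty compact set
$$
\{X\in\mathcal M_{\mathbb R}^m:\|X_j-\bar P_j\|\le\eta\text{ for all }j\}.
$$
Put $E_j=X_j-\bar P_j$ and $e_j=\|E_j\|$. We have
$$
\langle\operatorname{grad}_jF(X),E_j\rangle\le0 . \tag{A.12}
$$
This is trivial if $\Pi_{X_j}E_j=0$. Otherwise, moving $X_j$ in the direction $-\Pi_{X_j}E_j$ decreases $e_j$, so the move is feasible and cannot decrease $F$.

*Step 3: a pointwise estimate.* We have $\operatorname{grad}_jF=h_j\operatorname{grad}\ell_j+\Pi_{X_j}(LX)_j$. Bounding the normal part of $(LX)_j$ by (A.1) and using (A.12), we get
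$$
\langle E_j,(LE)_j\rangle\le-h_j\langle E_j,\operatorname{grad}\ell_j(X_j)\rangle+\sqrt2\,e_jV_j+h_je_j\delta_j .
$$
By Lemma A.2,
$$
\langle E_j,\operatorname{grad}\ell_j(X_j)\rangle\ge c\epsilon_j^2-C\epsilon_j^3-C\epsilon_j\delta_j .
$$
The triangle inequality gives $e_j\le\sqrt2\epsilon_j+\delta_j$ and $\epsilon_j^3\le e_j\epsilon_j^2+C\epsilon_j\delta_j$. By Young's inequality,
$$
\langle E_j,(LE)_j\rangle\le C\eta V_j-ch_j\epsilon_j^2+Ch_j\delta_j^2 .
$$
Moreover, $\|E_k-E_j\|^2\ge d(X_j,X_k)^2-\|\bar P_k-\bar P_j\|^2$. Writing $e^2=(e_j^2)_j$, we conclude from (A.10) that
$$
Le^2\le(C\eta-c)V+C\Gamma .
$$
Fix $\eta$ with $C\eta\le c/2$. Since $He^2\le4V+2\Gamma$, there is a constant $\mu\in(0,1)$ such that
$$
(L+\mu H)e^2+\mu V\le C\Gamma . \tag{A.13}
$$

*Step 4: conclusion.* We have
$$
(L+\mu H)^{-1}=\sum_{i\ge0}(1-\mu)^iK^iM^{-1}.
$$
This matrix dominates $M^{-1}$ entrywise. By (A.11), it maps $\Gamma$ to a vector with entries at most $\vartheta^2/\mu$. Applying it to (A.13) gives
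$$
e_j^2+\mu(M^{-1}V)_j\le C\vartheta^2/\mu .
$$
For small $\vartheta$, all $e_j<\eta$. No constraint is active, so $X$ is critical on $\mathcal M_{\mathbb R}^m$. The gradient at a real point is real, so $X$ is also critical on $\mathcal M_{\mathbb H}^m$.

The nonnegative matrix $M^{-1}\operatorname{diag}(V)$ has row sums at most $\nu=\max_j(M^{-1}V)_j\le C\vartheta^2$. Its spectral radius is therefore at most $\nu$. It is similar to $M^{-1/2}\operatorname{diag}(V)M^{-1/2}$, so $\operatorname{diag}(V)\preceq\nu M$. ∎

## Appendix B. Proofs of the main results

Write
$$
\mathcal E=\langle Z,MZ\rangle=\sum_jh_j\rho_j^2+\sum_{j<k}w_{jk}\|Z_j-Z_k\|^2 .
$$

### B.1 Proof of Theorem 3.1

Take as comparison point the $X$ of Lemma A.3, and let $U\in\mathcal M_{\mathbb H}^m$ be arbitrary. Sum (A.6) with weights $w_{jk}$ and (A.8) with weights $h_j$. Young's inequality gives
$$
\mathcal TF\ge c\,\mathcal E-\omega\langle\operatorname{grad}F(X),Z\rangle-C\sum_jV_j\rho_j^2 .
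$$
By Lemma A.3, the middle term vanishes and $\sum_jV_j\rho_j^2\le C\vartheta^2\mathcal E$. So, for $\vartheta_0$ small enough,
$$
\mathcal TF\ge c_1\mathcal E\ge c_1h_{\min}D^2,\qquad D^2=\sum_j\rho_j^2=\tfrac12\|U-X\|^2, \tag{B.1}
$$
with a constant $c_1>0$.

If $U$ is second-order critical, then $\mathcal TF\le0$, so $U=X$. A global minimizer on $\mathcal M_{\mathbb H}^m$ exists and is second-order critical. This proves (i), with $\hat X=X$.

For (ii), the velocity of (A.2) has expected squared norm $2rD^2$ for Gaussian $G$. For $G=I$ its squared norm is at most $2D^2$. If $\operatorname{Hess}F(U)\succeq-c_1h_{\min}/(2r)$, it follows that
$$
\mathcal TF\le\tfrac12c_1h_{\min}D^2+\frac\omega{\sqrt2}\|\operatorname{grad}F(U)\|\,D .
$$
Together with (B.1), this proves (ii).

It remains to justify $\vartheta_0=1/8$ when $S_j=I$. Each data term is then an edge of weight $h_j$ to a node frozen at $P_j$. In Lemma A.3, $ME=LX+H(X-P)$ has tangential part $\operatorname{grad}F(X)$. So (A.1) and (A.12) give $\langle E_j,(ME)_j\rangle\le\sqrt2\eta V_j$. Applying (A.10) with the frozen nodes included, where $E=0$, gives
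$$
Me^2+(1-2\sqrt2\eta)V\le\Gamma .
$$
With $\eta=1/7$ and $\vartheta\le1/8$, this yields $e_j<\eta$ and $\nu<1/38$. Now sum (A.6) with $\tau=1/2$ and $\omega=3/2$. The Cauchy–Schwarz inequality gives $\mathcal TF\ge(\frac12-3\sqrt\nu)\mathcal E$, and $\frac12-3/\sqrt{38}>0$. ∎

### B.2 Proof of Theorem 3.2

In this proof, constants depend only on $\kappa_0$ and $a_0$.

*Step 1: local estimates.* Let
$$
\theta_j=\Sigma_j^{1/2}\beta_j^\circ,\qquad\tilde S_j=\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2},\qquad\tilde b_j=\Sigma_j^{-1/2}b_j .
$$
Then $|\theta_j|=1$, $\mathbb E\tilde b_j=a_j\theta_j$ and $|a_j|\le1$. Put
$$
t_j=\|\tilde S_j-I\|_{\rm op}+|\tilde b_j-a_j\theta_j| .
$$
The vectors $y_{ij}\Sigma_j^{-1/2}\phi_{ij}$ are sub-Gaussian with a universal constant, since $|y_{ij}|=1$. Standard net bounds (Vershynin, 2018, Chapter 4) give, for $t_0\le1$ and $n_j\ge Cp/t_0^2$,
$$
\mathbb Et_j^2\le Cp/n_j,\qquad\Pr(t_j>t_0)\le Ce^{-ct_0^2n_j}. \tag{B.2}
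$$
Take $t_0\le a_0/2$. On $\{t_j\le t_0\}$ we have $|\tilde S_j^{-1}\tilde b_j-a_j\theta_j|\le2t_j$, and
$$
\operatorname{cond}(S_j)\le3\kappa_0,\qquad a_0^2/6\le h_j\le1,\qquad d(P_j,X_j^\circ)\le Ct_j . \tag{B.3}
$$
If all $t_j\le t_0$, then $\vartheta\le\max_{j,k}d(X_j^\circ,X_k^\circ)+Ct_0$ for all weights. For small $t_0$, this proves the last assertion of the theorem.

*Step 2: the noise is centred.* Let
$$
\Xi_j=\mathbf 1\{t_j\le t_0\}\,h_j\operatorname{grad}\ell_j(X_j^\circ).
$$
Apply the reflection $2\theta_j\theta_j^T-I$ to all whitened design vectors of node $j$. This preserves the joint law of the data and leaves $t_j$ and $h_j$ unchanged. It composes $\ell_j$ with the linear map $2\beta_j^\circ\beta_j^{\circ T}\Sigma_j-I$. That map fixes the line $X_j^\circ$ and acts as $-1$ on the tangent space there. So $\Xi_j$ changes sign, and $\mathbb E\Xi_j=0$.

By Lemma A.2, (B.2) and (B.3), $\mathbb E\|\Xi_j\|^2\le Cp/n_j$. Independence of the nodes gives
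$$
\mathbb E\langle\Xi,(I+L)^{-1}\Xi\rangle\le C\sum_j\frac p{n_j}\big[(I+L)^{-1}\big]_{jj}. \tag{B.4}
$$

*Step 3: the error bound.* Suppose all $t_j\le t_0$. Let $U$ be second-order critical and let $X$ be any real comparison point. Put
$$
\sigma_j=d(X_j,X_j^\circ),\qquad J=\sum_j\sigma_j^2+\sum_{j<k}w_{jk}d(X_j,X_k)^2 .
$$
Sum (A.5) and (A.8), and use $\mathcal TF\le0$. This gives
$$
c\,\mathcal E\le CJ+\omega\sum_jh_j\langle\operatorname{grad}\ell_j(X_j),Z_j\rangle+C\sum_j\epsilon_j^2\rho_j^2 .
$$
By (B.3), Lemma A.2 and $\rho_j\le1$,
$$
\mathcal E\ge c\langle Z,(I+L)Z\rangle,\qquad\|h_j\operatorname{grad}\ell_j(X_j)-\Xi_j\|\le C\sigma_j,\qquad\epsilon_j^2\rho_j^2\le2\sigma_j^2+Ct_0^2\rho_j^2 .
$$
These constants do not depend on $t_0$. Fix $t_0$ small enough to absorb the terms $Ct_0^2\rho_j^2$. The Cauchy–Schwarz and Young inequalities then yield
$$
\sum_j\rho_j^2\le\langle Z,(I+L)Z\rangle\le CJ+C\langle\Xi,(I+L)^{-1}\Xi\rangle .
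$$
The right side does not depend on $U$. Since $d(U_j,X_j^\circ)\le\rho_j+\sigma_j$, (B.4) gives the required bound on this event.

The complementary event contributes at most $Cm\sum_je^{-cn_j}$. When $n_j\ge C\log m$, this is at most $C\sum_j(mn_j)^{-1}$. It is absorbed by the variance term, because $[(I+L)^{-1}]_{jj}\ge1/m$. ∎

### B.3 Proof of Theorem 3.3

**(a)** At each of two nodes, indexed by $\pm$, take $n\ge2$ bits $y_i$ and a vector $v\perp y$ with $|v|^2=n$. Let $\phi_i=(y_i,\pm y_i+v_i)^T$. Then
$$
S_\pm=\begin{pmatrix}1&\pm1\\\pm1&2\end{pmatrix},\qquad S_\pm^{-1}b_\pm=(1,0)^T,\qquad h_\pm=1 .
$$
So $\min F=0$. On the line through $(t,1)^T$, the losses are $\ell_\pm=\{1+(t\pm1)^2\}^{-1}$. Their sum is even, with value $1$ and second derivative $1$ at $t=0$.

Choose a compact interval around $0$ on which $0$ is the unique minimizer of this sum. Minimize $F$ with both nodes restricted to that interval. As $w_{12}\to\infty$, the minimizers converge to $(0,0)$. They are eventually interior, and hence are local minima with positive value. Since $b_\pm^T(t,1)^T\ne0$ there, they also give local minima of (2.2).

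**(b)** Write $X_j=x_jx_j^T$ with unit vectors. Let $\Omega$ be the open set on which the cyclic product $\prod_jx_j^Tx_{j+1}$ is negative. This condition does not depend on the signs of the $x_j$. On the boundary of $\Omega$ some pair of neighbours is orthogonal, so $F\ge m^2$.

The configuration $x_j=(\cos(\pi j/m),\sin(\pi j/m),0,\dots,0)^T$ lies in $\Omega$ and has $F\le(\pi^2+1)m<11m$. For $m\ge11$, the minimum of $F$ over the closure of $\Omega$ is therefore attained in $\Omega$, and is a local minimum.

At this minimum, choose signs so that consecutive inner products are positive. The resulting sequence satisfies $x_{j+m}=-x_j$ and $\sum_{j=1}^m|x_{j+1}-x_j|^2\le22/m$. For any unit vector $x_0$, the sequence $x_0^Tx_j$ vanishes or changes sign. By the Cauchy–Schwarz inequality, it varies by at most $1/2$ over any $m/88$ steps. Hence $|x_0^Tx_j|\le1/2$ for at least $m/88-2$ nodes.

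**(c)** Identify $\mathcal M_{\mathbb C}$ with the Riemann sphere $S^2$, so that $d^2=|s-s'|^2/4$. The real lines form a great circle. Let $\mathbb T=\mathbb C/(\mathbb Z+\mathbf i\mathbb Z)$ and $\mathcal A(f)=\int_{\mathbb T}|\nabla f|^2$.

We use the following standard facts about $f\in H^1(\mathbb T;S^2)$ (Brezis and Coron, 1983; Brezis and Nirenberg, 1995; Hélein, 1990, for regularity). The degree $\frac1{4\pi}\int f\cdot(\partial_1f\times\partial_2f)$ is an integer and is continuous under strong $H^1$ convergence. Also $\mathcal A(f)\ge8\pi\deg f$, with equality only for holomorphic $f$.

Let $f_0$ be the Weierstrass function of the square lattice, viewed as a map into $S^2$. It is smooth and holomorphic of degree two, so $\mathcal A(f_0)=16\pi$. It maps the real axis into the real great circle. Choose a nondegenerate real segment $I_0$, of length less than one, whose image consists of lines with pairwise angles at most $\theta$.

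There is $\varrho>0$ such that every sphere-valued $f$ with $\|f-f_0\|_{L^2}\le\varrho$ and $\mathcal A(f)\le16\pi$ has degree two. Otherwise a sequence of maps of other degrees would converge to $f_0$ in $L^2$ with energies at most $\mathcal A(f_0)$. It would then converge strongly in $H^1$, contradicting continuity of the degree.

Take the grid of mesh $1/n$ on $\mathbb T$, with unit weights between nearest neighbours. At grid points $j\in I_0$, put $h_j=1/n$ and $P_j=f_0(j)$. Elsewhere put $h_j=n^{-3}$, and let $P_j$ be one fixed point of $f_0(I_0)$. The constant configuration at that point has $F\le2$.

Cut each grid square along a diagonal, and let $\tilde s$ be the piecewise affine interpolant of a configuration $s$. Then
$$
4F(s)=\mathcal A(\tilde s)+\sum_jh_j|s_j-P_j|^2 .
$$
For large $n$, let $s^n$ minimize $F$ subject to $\|\tilde s-f_0\|_{L^2}\le\varrho$. Sampling $f_0$ on the grid shows that $\limsup4F(s^n)\le16\pi$.

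Every subsequence of $\tilde s^n$ has a further subsequence converging to some $f$, weakly in $H^1$ and strongly in $L^2(\mathbb T)$ and $L^2(I_0)$. The limit is sphere-valued, because $\int(1-|\tilde s^n|)^2\le Cn^{-2}\mathcal A(\tilde s^n)$. Lower semicontinuity, and convexity of the square on each grid edge in $I_0$, give
$$
\mathcal A(f)+\int_{I_0}|f-f_0|^2\le\liminf4F(s^n)\le16\pi .
$$
By the choice of $\varrho$, $f$ has degree two. Hence $\mathcal A(f)=16\pi$, $f$ is holomorphic, and $f=f_0$ on $I_0$. The identity theorem gives $f=f_0$.

Thus $\tilde s^n\to f_0$ in $L^2$, and the constraint is inactive for large $n$. So $s^n$ is a local minimum, with $F(s^n)\to4\pi>2$. This passage from a limit problem to nearby local minima follows Kohn and Sternberg (1989). ∎

### B.4 Proofs of Proposition 3.1 and Corollary 3.1

For the proposition, let all $X_j$ equal one real projector $X_0$ of rank $r$. On the edge $jk$ we then have $\Delta=(U_j-U_k)X_0$, and the last term of (A.4) vanishes. With $\tau=\gamma$, summing (A.4) at a second-order critical point gives
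$$
0\ge\sum_{j<k}w_{jk}\,d(U_j,U_k)^2\,\|(U_j-U_k)X_0\|^2 .
$$
If $U_j\ne U_k$ on some edge, we can choose $X_0$ with $(U_j-U_k)X_0\ne0$, which is a contradiction. Connectedness completes the proof. ∎

For the corollary, $F$ is real analytic on a compact analytic manifold. By Łojasiewicz's theorem, every trajectory of its gradient flow converges to a critical point. By the centre-stable manifold theorem, the initial points whose limit has a negative Hessian eigenvalue form a null set; see McRae and Boumal (2024, Section 1.2) for this standard argument. By Theorem 3.1, the only other possible limit is $\hat X$. ∎
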